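# Semi-supervised Active Regression with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised active regression, a learner sees a dataset $X$ with $n$ unlabelled examples and any number of labelled ones. It buys labels until it can output $\widehat\beta$ with
$$\|X\widehat\beta-Y\|_2^2\le(1+\epsilon)\min_\beta\|X\beta-Y\|_2^2. \tag{1}$$
Devvrit, Rajaraman and Awasthi gave a randomized algorithm that buys $O(\mathsf R_X/\epsilon)$ labels, where the reduced rank $\mathsf R_X$ is the trace of a matrix determined by $X$. We ask how far this result can be derandomized. Let $\mu_X$ be the top eigenvalue of the same matrix, and allow $b$ random bits.

For learners that choose their queries without looking at the answers, as theirs does, the worst-case query complexity is $\Theta(\min\{n,(\mathsf R_X+\mu_Xn2^{-b})/\epsilon\})$. We then construct an adaptive learner that breaks this lower bound. Once $n$ is polynomially large in the other parameters, the adaptive query complexity is $\Theta(\min\{n,n2^{-b}\log(\mu_X/\epsilon)\})$, and we identify its leading constant for large $n$. Two bits already separate the models. For small $\epsilon$ and large $n$, a non-adaptive learner needs almost every label, while an adaptive learner needs three quarters of them.

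## 1 Introduction

Agnostic active regression relies on randomness. If an adversary knows which labels will be queried, it can change the others without being noticed. Randomness is usually treated as free, and the optimal algorithms then take a simple form: draw a sample, query it, and solve a weighted regression.

Devvrit, Rajaraman and Awasthi [4] brought this approach to datasets $X$ made of an unlabelled part $X_1\in\mathbb R^{n\times d}$ and a labelled part $X_2$. Their setting includes active ridge and kernel ridge regression. Their algorithm, ASURA, achieves (1) with $O(\mathsf R_X/\epsilon)$ queries. It makes a fresh random draw in every iteration and never consults a label while sampling. At the other extreme, the ridge coreset of Kacham and Woodruff [13] is deterministic but reads every label. This paper studies the trade-off between these extremes.

The answer involves two parameters,
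$$\mathsf R_X=\mathsf{Tr}\big((X^TX)^{-1}X_1^TX_1\big),\qquad \mu_X=\lambda_{\max}\big((X^TX)^{-1}X_1^TX_1\big).$$
The first is the reduced rank of [4]. The second equals $1$ when there is no labelled data, and $\|X_1\|^2/(\|X_1\|^2+\lambda)$ in ridge regression.

**Tight bounds for non-adaptive learners.** With $b$ random bits, the non-adaptive query complexity is
$$\Theta\Big(\min\Big\{n,\ \frac{\mathsf R_X+\mu_X\,n2^{-b}}{\epsilon}\Big\}\Big).$$
Hence $\log_2(\mu_Xn/\mathsf R_X)+O(1)$ bits suffice for the label bound of [4], whatever $d$ and $\epsilon$ are. Whenever that label bound is below $n/2$, this number of bits is optimal up to an additive constant, for every sampling scheme and every estimator.

**Adaptive learners need fewer bits.** We construct a learner that uses its first answers to choose its remaining queries. It replaces the factor $\mu_X/\epsilon$ in front of $n2^{-b}$ by $\log(\mu_X/\epsilon)$, and we show that no learner does better. For large $n$, reading only a fraction $p\le1/2$ of the labels takes the following numbers of bits.

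| Learner | Bits necessary and sufficient |
|---|---|
| Non-adaptive | $\log_2(1/p)+\log_2(\mu_X/\epsilon)\pm O(1)$ |
| Adaptive | $\log_2(1/p)+\log_2\log(\mu_X/\epsilon)\pm O(1)$ |

The guarantee holds for every label vector. We do not assume that the labels contain any randomness.

**Techniques.** We cut the unlabelled data into cells that each resemble the whole dataset spectrally. The non-adaptive learner reads the cells in one neighbourhood of an expander. The adaptive learner first reads a few cells and lists the candidate samples that would mislead it on those cells. It then picks a sample that beats the entire list in a fixed tournament. Two samples cannot beat each other, and this prevents the adversary from misleading many random seeds at once.

Section 2 sets up the model and Section 3 explains the idea with two bits. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 discusses consequences, and Section 7 lists what remains open. Deferred proofs are in the appendices.

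### 1.1 Related Work

With unlimited randomness, Chen and Price [3] showed that active regression takes $\Theta(d/\epsilon)$ labels. Lower bounds for regularized versions appear in [4, 7]. Musco et al. [17] point out that randomization is necessary, and remark that adaptivity seems to bring little benefit. We know of no earlier trade-off between labels and random bits for active regression in general dimension.

The closest work concerns samplers, which estimate the mean of a bounded vector. Canetti, Even and Goldreich [2] showed that a sampler reading a fraction $p$ of the entries needs $\log_2(1/p)-O(1)$ bits. Averaging samplers are equivalent to extractors [20]. For error $\xi$ they need a further $2\log_2(1/\xi)$ bits, by a theorem of Radhakrishnan and Ta-Shma [18]. The same paper shows that dispersers, which only have to hit large sets, lose just $\log_2\log(1/\xi)$ bits.

Our two randomness lower bounds are counterparts of those results, and the adaptive one uses the disperser counting argument. The main new point is that an adaptive *estimator* can attain the disperser bound. Random bits for numerical integration are studied in [11]. The use of an input as its own random seed appears in [9], with guarantees for most inputs.

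Several of our tools are borrowed. Dolbeault and Cohen [5] run least squares on a random part of a Kadison–Singer partition [15]. Sampling an expander neighbourhood is due to Goldreich and Wigderson [8]. We aggregate with a metric median, as in [12], and with least trimmed squares [19]. The tournaments are due to Erdős [6]. Our use of them was inspired by a folklore puzzle about guessing the contents of an unopened box, a relative of the infinite hat problems in [10].

## 2 Preliminaries

The learner knows $X$, which we take to have full column rank, and the labels $Y_2$ of $X_2$. It pays for each entry of $Y_1\in\mathbb R^n$ that it reads.

**Learners with $b$ bits:** Such a learner is a list of $N=2^b$ deterministic, measurable procedures, called *seeds*. For every $Y_1$, at least $3N/4$ seeds must achieve (1). The cost is the largest number of queries made by a seed. The learner is *non-adaptive* if each seed's query set does not depend on $Y_1$. Computation is free.

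Let $Q^{\rm na}$ and $Q^{\rm ad}$ be the optimal non-adaptive and adaptive costs, in the worst case over instances with $n$ unlabelled rows, $\mathsf R_X\le R$ and $\mu_X\le\mu\le1$. Write
$$\rho=R/\mu,\qquad\theta=\epsilon/\mu .$$
Our theorems assume $b\ge2$, $1\le\rho\le n$ and $\theta\le10^{-4}$. All implicit constants are absolute.

**Normal form:** Change variables so that $X^TX=I$, and put $A=X_1$ and $D=A^TA$. Translate $\beta$ by a minimizer of the labelled loss, and let $y$ be the correspondingly shifted labels of $X_1$. Dropping a nonnegative constant, which only makes (1) harder, the loss becomes
$$\mathcal L(\beta)=\|A\beta-y\|^2+\beta^T(I-D)\beta=\|\beta-\beta^*\|^2+\mathsf{OPT},$$
where $\beta^*=A^Ty$ and $\mathsf{OPT}=\|y\|^2-\|A^Ty\|^2$.

Replacing $A$ by $A/\sqrt\mu$ divides $\beta^*$ by $\sqrt\mu$ and does not increase $\mathsf{OPT}$. For upper bounds we may therefore assume $\|A\|\le1$ and $\mathsf{Tr}(D)\le\rho$, and aim for $\|\widehat\beta-\beta^*\|^2\le\theta\,\mathsf{OPT}$.

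**The covering threshold:** For integers $0\le t\le N$, let
$$\pi(t)=\binom{N-t}{N/4+1}\Big/\binom N{N/4+1}.$$
This is the probability that random sets of $t$ and $N/4+1$ seeds are disjoint. Interpolate $\pi$ linearly. It is convex, and decreases strictly from $1$ to $0$ on $[0,3N/4]$. Define $t^*$ by $\pi(t^*)=\theta$.

For integers $t<3N/4$ we have $\pi(t+1)/\pi(t)=1-(N/4+1)/(N-t)\le3/4$. For $t\le N/4$ this ratio is at least $1/3$, and equals $\frac34(1-O((t+1)/N))$. Consequently
$$t^*=\Theta(\min\{N,\log(1/\theta)\}),\qquad t^*=\log_{4/3}(1/\theta)\pm O(1)\ \text{ if }N\ge\log_{4/3}^2(1/\theta). \tag{2}$$

We use three published results. Call a digraph *$K$-dominated* if, for every set of at most $K$ vertices, some vertex has an arc to each member of the set.

**Fact 1** ([14]). For any vectors $v_i$ there are signs with $\|\sum_i\pm v_iv_i^T\|\le4\,\big\|\sum_i\|v_i\|^2v_iv_i^T\big\|^{1/2}$.

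**Fact 2** ([16]). For all integers $M\geq1$ and $\Delta\ge3$ there is a doubly stochastic $M\times M$ matrix $W$, with at most $\Delta$ nonzero entries per row, such that $\|W-\mathbf 1\mathbf 1^T/M\|\le2/\sqrt\Delta$.

**Fact 3** ([1]). For all $K$ and $N$ there is a finite $K$-dominated digraph with no directed cycle of length at most $N$.

## 3 Motivating adaptive queries

Consider estimating the mean of $y$ with four seeds. A non-adaptive seed cannot tell a shift of all labels from a shift of only the labels it reads. With so few seeds, the adversary can exploit this against all of them at once.

Now cut the data into four cells, and let seed $s$ read every cell except cell $s$. It still has to estimate the mean of cell $s$ from a small sample. Suppose we have a long list of candidate samples and that, whatever the labels, only a small set $\mathrm{Bad}_c$ of them is misleading on cell $c$. Seed $s$ knows $\mathrm{Bad}_c$ for every $c\ne s$. It has to avoid $\mathrm{Bad}_s$, about which it knows nothing.

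Fix a tournament on the list in which every small set is dominated. Seed $s$ picks a sample $j_s$ with an arc to every bad sample it knows. If both $j_s\in\mathrm{Bad}_s$ and $j_{s'}\in\mathrm{Bad}_{s'}$ for $s\neq s'$, then $j_s\to j_{s'}$ and $j_{s'}\to j_s$. This is impossible, so at most one seed is misled. The next two sections turn this outline into a proof of the following theorem.

**Theorem 1.** Let $b=2$. If $\theta\to0$ and $\theta^2n/\rho\to\infty$, then $Q^{\rm na}=(1-o(1))n$ and $Q^{\rm ad}=(\frac34+o(1))n$.

## 4 Algorithms

**Theorem 2.** $Q^{\rm na}=O(\min\{n,(\rho+n/N)/\theta\})$.

**Theorem 3.** Two rounds of queries achieve the following bounds.

(a) If $n\ge CN^3\rho/\theta^4$ for a large enough constant $C$, then $Q^{\rm ad}=O(\min\{n,\frac nN\log\frac1\theta\})$.

(b) If $n\ge n_0(N,\rho,\theta)$, then $Q^{\rm ad}\le(t^*+25)\,n/N$.

Both algorithms begin by partitioning the rows $a_i$ of $A$. To *split* a row is to replace $(a_i,y_i)$ by $h$ copies of $(a_i,y_i)/\sqrt h$. This preserves the loss, and one query labels all the copies.

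**Lemma 1** (Balanced cells). Let $0<\gamma\le1/2$, and let $M\le\gamma^3n/(1800\rho)$ be a power of two. After splitting, the rows can be partitioned into $M$ cells $A_c$, each with at most $(1+3\gamma)n/M$ rows, such that $D_c=A_c^TA_c$ satisfies
$$\|MD_c-D\|\le\gamma,\qquad M\,\mathsf{Tr}(D_c)\le(1+\gamma)\rho.$$

Give cell $c$ the loss
$$\mathcal L_c(\beta)=M\|A_c\beta-y_c\|^2+\beta^T(I-D)\beta .$$
Its quadratic part $H_c=I-D+MD_c$ satisfies $\|H_c-I\|\le\gamma$. So $\mathcal L_c$ is itself a semi-supervised instance, of reduced rank $\mathsf{Tr}(H_c^{-1}MD_c)\le3\rho$.

Let $\beta_c$ be its minimizer, $\mathsf{OPT}_c$ its minimum, and $\ell_c=\mathcal L_c(\beta^*)$. The losses $\mathcal L_c$ average to $\mathcal L$, which gives
$$\sum_c\ell_c=M\,\mathsf{OPT},\qquad\sum_cH_c(\beta_c-\beta^*)=0,\qquad(\beta_c-\beta^*)^TH_c(\beta_c-\beta^*)+\mathsf{OPT}_c=\ell_c. \tag{3}$$

### 4.1 The non-adaptive learner

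> **Algorithm 1** (seed $s$)
> 1. If $n<14400\rho$, query all labels and solve exactly.
> 2. Otherwise let $M$ be the largest power of two not exceeding $\min\{N,n/(14400\rho)\}$. Apply Lemma 1 with $\gamma=1/2$, and reduce $s$ modulo $M$.
> 3. Take $W$ from Fact 2 with $\Delta=\lceil24/\theta\rceil$. Query the cells $c$ with $W_{sc}>0$.
> 4. Return the minimizer $\widehat\beta_s$ of $\sum_cW_{sc}\mathcal L_c$.

**Lemma 2.** Let $\rho\ge1$ and $0<\theta\le1$, and let $N$ be any power of two. On every instance of reduced rank at most $\rho$, Algorithm 1 makes $O((\rho+n/N)/\theta)$ queries. Its excess loss, averaged over the seeds, is at most $\theta\,\mathsf{OPT}$.

*Proof.* A seed reads at most $\Delta$ cells of size $O(\rho+n/N)$. Put $g_c=H_c(\beta_c-\beta^*)$. By (3), $\sum_cg_c=0$ and $\|g_c\|^2\le\frac32\ell_c$. Moreover
$$\widehat\beta_s-\beta^*=\Big(\sum_cW_{sc}H_c\Big)^{-1}\sum_cW_{sc}g_c,$$
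and the inverse has norm at most $2$. Applying Fact 2 to each coordinate of $(g_c)_c$ gives
$$\frac1M\sum_s\|\widehat\beta_s-\beta^*\|^2\le4\cdot\frac4\Delta\cdot\frac1M\sum_c\|g_c\|^2\le\frac{24}\Delta\mathsf{OPT}.\qquad\square$$

Theorem 2 follows by running Algorithm 1 with accuracy $\theta/4$ and applying Markov's inequality.

### 4.2 The adaptive learner

Put $\alpha=\theta/300$. We fix the following objects before making any query.

- A partition into $M$ cells from Lemma 1, with $\gamma\le\sqrt\alpha$.
- For each seed $s$, a set $P_s$ of at most $G$ cells.
- Powers of two $k$ and $m$, and a $Gk$-dominated digraph $\Gamma$ with at most $2^m$ vertices.
- For each vertex $j$ of $\Gamma$, a tuple $T_j$ as in the next lemma.

**Lemma 3** (Few bad tuples). There are tuples $T_j\in[km]^m$ such that, for every $B\subseteq[km]$ with $|B|\le km/256$, fewer than $k$ vertices $j$ have at least half the entries of $T_j$ in $B$.

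For each cell $c$, apply Lemma 2 to $\mathcal L_c$ with $km$ seeds and accuracy $\alpha/512$. Call these inner seeds *probes*, and let $\widehat\beta_{c,u}$ be the output of probe $u$. Since $H_c\succeq I/2$, Markov's inequality shows that
$$B_c=\{u:\|\widehat\beta_{c,u}-\beta_c\|^2>\alpha\,\mathsf{OPT}_c\}$$
has at most $km/256$ elements. Let $\mathrm{Bad}_c$ be the set of vertices $j$ with at least half the entries of $T_j$ in $B_c$. Then $|\mathrm{Bad}_c|<k$, and *$\mathrm{Bad}_c$ can be computed from the labels of cell $c$ alone*.

> **Algorithm 2** (seed $s$)
> 1. Query every cell $c\in P_s$ and compute $\mathrm{Bad}_c$.
> 2. Let $j_s$ be the first vertex of $\Gamma$ with an arc to every member of $\bigcup_{c\in P_s}\mathrm{Bad}_c$.
> 3. In each of the $M$ cells $c$, run the $m$ probes listed in $T_{j_s}$. Let $x_c$ be the centre of a smallest ball containing more than half of their outputs.
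> 4. Among sets $S$ of $M-\lfloor\alpha M\rfloor$ cells, find one minimizing $\sum_{c\in S}\|x_c-\bar x_S\|^2$, where $\bar x_S$ is the mean of $(x_c)_{c\in S}$. Return $\bar x_S$.

Step 3 runs $Mm$ probes, each making $O((\rho+n/(Mkm))/\theta)$ queries. So the cost of Algorithm 2 is at most
$$(1+3\gamma)\frac GM\,n+O\Big(\frac{Mm\rho+n/k}{\theta}\Big). \tag{4}$$

### 4.3 Bounding the number of seeds that fail

Fix the labels. Call seed $s$ *lucky* if $j_s\in\mathrm{Bad}_c$ for at most $\alpha M$ cells $c$.

**Lemma 4.** A lucky seed returns $\widehat\beta$ with $\|\widehat\beta-\beta^*\|^2\le\theta\,\mathsf{OPT}$.

Write $s\Rightarrow s'$ if $j_{s'}\in\mathrm{Bad}_c$ for some $c\in P_s$. Say that a set $F$ of seeds *covers* if $\bigcup_{s\in F}P_s$ omits at most $\alpha M$ cells.

**Lemma 5.** (i) If $s\Rightarrow s'$, then $j_s\to j_{s'}$ is an arc of $\Gamma$. (ii) If $F$ covers and no $s\in F$ has $s\Rightarrow s'$, then $s'$ is lucky.

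*Proof.* Part (i) is the rule in Step 2. In part (ii), every cell $c$ with $j_{s'}\in\mathrm{Bad}_c$ is among those omitted by $F$. $\square$

It remains to choose the sets $P_s$ so that all large sets of seeds cover. Appendix A does this, using a tournament for Theorem 3(a) and Fact 3 for Theorem 3(b).

## 5 Lower bounds

**Theorem 4.** The following hold, already for ridge regression instances.

(a) $Q^{\rm na}\ge n/(1+800\,\theta N)$.

(b) $Q^{\rm ad}\ge t^*n/N$.

(c) $Q^{\rm na}\ge Q^{\rm ad}=\Omega(\min\{n,\rho/\theta\})$.

Parts (a) and (c) match Theorem 2. By (2), part (b) matches Theorem 3(a). Together with Theorem 3(b), it also gives
$$t^*\le\frac Nn\,Q^{\rm ad}\le t^*+25\qquad\text{for all large }n.$$
In particular, if $2^b\ge\log^2_{4/3}(\mu/\epsilon)$ and $n$ is large, then
$$Q^{\rm ad}=\big(\log_{4/3}(\mu/\epsilon)\pm O(1)\big)\,n2^{-b}.$$

For (a), we add an independent Gaussian shift to the query set of each seed. Each seed confuses its own shift with the true mean. The total energy of the shifts is proportional to the average number of seeds that read a label.

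For (b), we run all seeds on the zero vector. Any $N/4+1$ of them must together read all but $\theta n$ labels.

Part (c) is the familiar block lower bound of [3, 4]. We include a proof because we need it for every $n$ and $\mu$.

## 6 The value of looking at labels

Devvrit et al. argue that label-dependent rules such as uncertainty sampling can be misled by biased data, whereas ASURA ignores the labels and is still optimal in the worst case. Our results show that this optimality depends on the supply of randomness.

Take $N=\Theta(1/\theta)$ and $n$ as in Theorem 3(a). Then $Q^{\rm na}=\Omega(n)$, while $Q^{\rm ad}=O(n\theta\log(1/\theta))$. Theorems 2 and 4 rule out any larger ratio. So, for given $\theta$,
$$\sup_{n,\rho,b}\ \frac{Q^{\rm na}}{Q^{\rm ad}}=\Theta\Big(\frac{1}{\theta\log(1/\theta)}\Big).$$

There is also a consequence for samplers. When $X_1$ is the all-ones column and $X_2$ is empty, (1) asks for the mean of $y$ to within $\sqrt\epsilon$ standard deviations. For $n\ge\mathrm{poly}(1/(p\xi))$, Theorem 3(a) therefore estimates the mean of any $y\in[0,1]^n$ to error $\xi$, with probability $3/4$, using $pn$ queries and
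$$\log_2(1/p)+\log_2\log(1/\xi)+O(1)$$
bits. For small $\xi$ this is below the lower bound of [18] for averaging samplers. We are not aware of an earlier sampler with this property.

## 7 Conclusion

The $O(\mathsf R_X/\epsilon)$ guarantee of [4] can be achieved with $\log_2(\mu_Xn/\mathsf R_X)+O(1)$ random bits, and we determined the whole non-adaptive trade-off below that point. Adaptive queries give a strictly better trade-off.

Two questions remain. First, our adaptive bounds match when $b\le\frac13\log_2(\theta^4n/\rho)-O(1)$ and when $b\ge\log_2(n/\rho)$. In between, they can differ by a factor of order $1/(\theta\log(1/\theta))$. Second, the partitions and digraphs come from existence theorems, so we do not obtain polynomial running time.

## Appendix - A

### Balanced cells (Lemma 1)

Let $\tau=\rho/(\gamma n)$. Split row $i$ into $\max\{1,\lceil\|a_i\|^2/\tau\rceil\}$ copies. This leaves $n'$ rows, with $n\le n'\le(1+\gamma)n$, each of squared norm at most $\tau$. For the new rows put
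$$v_i=\tfrac1{\sqrt3}\big(a_i,\ \|a_i\|/\sqrt\rho,\ 1/\sqrt{n'}\big),\qquad V_P=\sum_{i\in P}v_iv_i^T,$$
and let $V$ be the sum over all rows. Then $\|v_i\|^2\le\tau$. Also $\|V\|\le1$, because each of the three column blocks has squared operator norm at most $1/3$.

Bisect the rows recursively, using the signs from Fact 1. If a part $P$ at depth $l$ has $\|2^lV_P\|\le2$, then each child $P'$ satisfies
$$\|2^{l+1}V_{P'}-2^lV_P\|\le2^l\cdot4\sqrt{\tau\|V_P\|}\le4\sqrt{2\tau2^l}.$$
Over $l<\log_2M$ these bounds sum to at most $14\sqrt{\tau M}\le\gamma/3$. So the hypothesis $\|2^lV_P\|\le2$ persists by induction, and every final cell has $\|MV_c-V\|\le\gamma/3$. The three diagonal blocks of this inequality give
$$\|MD_c-D\|\le\gamma,\qquad M\,\mathsf{Tr}(D_c)\le\mathsf{Tr}(D)+\gamma\rho,\qquad M|c|\le(1+\gamma)n'\le(1+3\gamma)n.\qquad\square$$

### Lucky seeds succeed (Lemma 4)

Suppose $j_s\notin\mathrm{Bad}_c$. Then the ball of radius $\sqrt{\alpha\,\mathsf{OPT}_c}$ about $\beta_c$ contains more than half the probe outputs. The ball chosen in Step 3 is no larger and intersects it. Hence $\|x_c-\beta_c\|^2\le4\alpha\ell_c$.

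By (3), $\|\beta_c-\beta^*\|^2\le2\ell_c$ for every cell. So $j_s\notin\mathrm{Bad}_c$ also implies $\|x_c-\beta^*\|^2\le6\ell_c$.

Put $a=\lfloor\alpha M\rfloor$ and $\sigma=\sqrt{\alpha\,\mathsf{OPT}}$. Since $s$ is lucky, there is a set $S^*$ of $M-a$ such cells. Its objective in Step 4 is at most $6M\,\mathsf{OPT}$, so the same holds for the chosen set $S$. By Cauchy–Schwarz,
$$\Big\|\sum_{c\in S\cap S^*}(x_c-\bar x_S)\Big\|=\Big\|\sum_{c\in S\setminus S^*}(x_c-\bar x_S)\Big\|\le\sqrt{6aM\,\mathsf{OPT}}\le\sqrt6\,M\sigma .$$
As $|S\cap S^*|\ge M/2$, we get $\|\bar x_S-\bar x_{S\cap S^*}\|\le5\sigma$. The same argument applies to $S^*$, so $\|\bar x_S-\bar x_{S^*}\|\le10\sigma$.

Next, (3) and $\gamma\le\sqrt\alpha$ give
$$\Big\|\sum_c(\beta_c-\beta^*)\Big\|=\Big\|\sum_c(I-H_c)(\beta_c-\beta^*)\Big\|\le\sqrt2\,M\sigma .$$
Deleting the $a$ cells outside $S^*$ changes the sum on the left by at most $\sqrt2M\sigma$. Replacing $\beta_c$ by $x_c$ on $S^*$ changes it by at most $2M\sigma$. Dividing by $|S^*|\ge3M/4$ gives $\|\bar x_{S^*}-\beta^*\|\le7\sigma$. Thus
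$$\|\bar x_S-\beta^*\|^2\le289\,\alpha\,\mathsf{OPT}\le\theta\,\mathsf{OPT}.\qquad\square$$

### Proof of the adaptive upper bounds (Theorem 3)

By Lemma 4, correctness follows once we show that at most $N/4$ seeds are unlucky.

**Part (a).** Let $M\in[N/\alpha,2N/\alpha)$ be a power of two. Put $t=\lceil\log_{8/7}(2e/\alpha)\rceil$ and $G=tM/N$. Lemma 7 below supplies sets $P_s$ such that every set of at least $N/8$ seeds covers.

Choose powers of two $k\in[N/\theta,2N/\theta)$ and $m\in[4Gk,8Gk)$. Let $\Gamma$ be the $Gk$-dominated tournament of Lemma 6 below, which has $2^{4Gk}\le2^m$ vertices. Take $\gamma=\sqrt\alpha$. The hypothesis on $n$ ensures that Lemma 1 applies.

By Lemma 5(i), the relation $\Rightarrow$ has no loops and no cycles of length two. Suppose the set $F$ of unlucky seeds has more than $N/4$ members. By averaging, some $s'\in F$ has $s\Rightarrow s'$ for at most $(|F|-1)/2$ seeds $s\in F$. The remaining seeds of $F$ number more than $N/8$, so they cover. Lemma 5(ii) then makes $s'$ lucky, a contradiction.

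By (4), the cost is $O(tn/N+tN^2\rho/\theta^4)=O(tn/N)$. If this exceeds $n$, we query all labels instead.

**Part (b).** Let $t$ be the least integer with $\pi(t)\le\alpha/2$. Since $(3/4)^{23}<1/600$, we have $t\le t^*+24$.

Fix $0<\eta<1$ and a power of two $M\ge\binom Nt/\eta$. Assign the $t$-subsets of the seeds to the cells in cyclic order. Each subset is used at most $(1+\eta)M/\binom Nt$ times. Let $P_s$ consist of the cells whose subset contains $s$, so that we may take $G=\lfloor(1+\eta)tM/N\rfloor$. Any $N/4+1$ seeds omit at most $(1+\eta)\pi(t)M\le\alpha M$ cells, and therefore cover.

Choose a power of two $k\ge1/(\eta\theta)$. Take $\Gamma$ from Fact 3 with $K=Gk$, and then a power of two $m$ such that $\Gamma$ has at most $2^m$ vertices. Put $\gamma=\min\{\eta,\sqrt\alpha\}$. None of these choices depends on $n$, so Lemma 1 applies for large $n$.

A cycle of $\Rightarrow$ would give a closed walk of length at most $N$ in $\Gamma$, and hence a directed cycle of length at most $N$. So $\Rightarrow$ is acyclic. Every set $F$ of $N/4+1$ seeds therefore contains a seed $s'$ such that no $s\in F$ has $s\Rightarrow s'$. That seed is lucky by Lemma 5(ii). Hence at most $N/4$ seeds are unlucky.

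By (4), the cost is at most
$$(1+3\eta)(1+\eta)\,tn/N+O(\eta n)+O(Mm\rho/\theta).$$
Taking $\eta$ small and then $n$ large makes this at most $(t+1)n/N$. $\square$

### Proof of the lower bounds (Theorem 4)

Let $A_0$ have $r\le\rho$ orthonormal columns. Take $X_1=\sqrt\mu A_0$, $X_2=\sqrt{1-\mu}\,I$ and $Y_2=0$. This is a ridge instance with $\mathsf R_X=\mu r\le R$ and $\mu_X=\mu$. Dividing a successful output by $\sqrt\mu$ gives an estimate $\widehat z$ of $z=A_0^Ty$ with
$$\|\widehat z-z\|^2\le\theta\|y\|^2. \tag{5}$$
Let $q$ be the learner's cost.

**Part (a).** Take $A_0=\mathbf 1/\sqrt n$ and assume $p=q/n<1$. Enlarge the query set $S_s$ of each seed to size exactly $q$. With independent standard Gaussians $g_0,\dots,g_N$, put
$$y=(1-p)g_0\mathbf 1+\sum_{s=1}^Ng_s(\mathbf 1_{S_s}-p\mathbf 1).$$
Then $z=\sqrt n(1-p)g_0$ and $\mathbb E\|y\|^2=n(1-p)^2+Nnp(1-p)$.

The labels on $S_s$ are determined by $g_0+g_s$ and the variables $g_{s'}$ with $s'\notin\{0,s\}$. Given these, $z$ is Gaussian with variance $n(1-p)^2/2$. Lemma 8 below, applied with a uniformly random seed, gives
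$$1\le400\,\theta\Big(1+\frac{Np}{1-p}\Big).$$
Since $400\theta\le1/2$, we obtain $p/(1-p)\ge1/(800\theta N)$, which is the claim.

**Part (b).** Use the same $A_0$. Let $S_s$ be the set that seed $s$ queries when $y=0$. Take any set $F$ of $N/4+1$ seeds, and let $B=[n]\setminus\bigcup_{s\in F}S_s$.

On the input $y=h\mathbf 1_B$, the seeds in $F$ see only zeros, so their outputs do not depend on $h$. The target is $z=h|B|/\sqrt n$, and (5) allows error $h\sqrt{\theta|B|}$. If $|B|>\theta n$, all of $F$ fails for large $h$. Hence $|B|\le\theta n$.

Let $t_i$ be the number of sets $S_s$ containing $i$, so that $\sum_it_i\le Nq$. Average over $F$, and use that $\pi$ is convex and nonincreasing:
$$\theta\ge\frac1n\sum_i\pi(t_i)\ge\pi(Nq/n).$$
Thus $Nq/n\ge t^*$.

**Part (c).** Let $r=\lfloor\rho\rfloor$ and $h=\lfloor n/r\rfloor$, so that $rh\ge n/2$. The columns of $A_0$ are the normalized indicators of $r$ disjoint blocks of size $h$. In block $B$, let $y_i=g_B+g_i$, with all these variables independent standard Gaussians. The remaining labels are zero. Then $\mathbb E\|y\|^2=2rh$.

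We may assume $q\le rh/4$. In every run, at least $r/2$ blocks receive at most $2q/r\le h/2$ queries. A seed's queries are determined by its earlier answers, so conditioning on its transcript is ordinary Gaussian conditioning on the observed labels.

In each of those blocks, $g_B$ has conditional variance at least $1/(1+2q/r)$, and at least $h/2$ labels are unread. The conditional covariance of $z$ therefore has trace at least $rh/(8(1+2q/r))$. Lemma 8 gives $1\le3200\,\theta(1+2q/r)$, and so $q\ge r/(10^4\theta)$. $\square$

### Proof of the two-bit separation (Theorem 1)

Theorem 4(a) gives $Q^{\rm na}\ge n/(1+3200\theta)$. For $N=4$ we have $\pi(2)=1/6$ and $\pi(3)=0$, so $t^*=3-6\theta$. Theorem 4(b) then gives $Q^{\rm ad}\ge(\frac34-\frac32\theta)n$.

For the upper bound, take $M=4$, $P_s=[4]\setminus\{s\}$, $G=3$ and $\gamma=\sqrt\alpha$. Lemma 1 eventually applies, because $\theta^2n/\rho\to\infty$. Let $k=\Theta(\sqrt{n/\rho})$ be a power of two, let $m=16k$, and take $\Gamma$ from Lemma 6 with $K=3k$.

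Any two seeds cover. By Lemma 5(i), they can be named $s,s'$ so that neither $s\Rightarrow s'$ nor $s'\Rightarrow s'$ holds. Then $s'$ is lucky by Lemma 5(ii), so at most one seed fails. By (4), the cost is
$$\tfrac34(1+3\sqrt\alpha)\,n+O(\sqrt{n\rho}/\theta)=(\tfrac34+o(1))\,n.\qquad\square$$

## Appendix - B

*Proof of Lemma 3.* Choose the tuples independently and uniformly. For a fixed $B$, a tuple has at least half its entries in $B$ with probability at most $2^m256^{-m/2}=2^{-3m}$. There are at most $2^{km}$ sets $B$ and at most $2^{km}$ sets of $k$ vertices. The failure probability is therefore at most $2^{2km}2^{-3km}<1$. $\square$

**Lemma 6** (Erdős [6]). For every integer $K\ge1$ there is a $K$-dominated tournament on $16^K$ vertices.

*Proof.* In a random tournament on $J=16^K$ vertices, the expected number of undominated $K$-sets is at most
$$J^K(1-2^{-K})^{J-K}\le\exp\big(K^2\ln16-\tfrac{15}{16}8^K\big)<1.\qquad\square$$

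**Lemma 7.** Let $M\ge N/\alpha$ be a multiple of $N$, and let $t\ge\log_{8/7}(2e/\alpha)$ be an integer. There are sets $P_1,\dots,P_N\subseteq[M]$, each of size at most $tM/N$, such that every set of at least $N/8$ seeds covers.

*Proof.* Take $t$ independent uniform partitions of $[M]$ into $N$ equal, numbered parts. Let $P_s$ be the union of the parts numbered $s$. Put $a=\lfloor\alpha M\rfloor+1>N$. A fixed set of at least $N/8$ seeds omits a fixed set of $a$ cells with probability at most $(7/8)^{at}$. A union bound gives failure probability at most
$$2^N(e/\alpha)^a(7/8)^{at}\le2^{N-a}<1.\qquad\square$$

**Lemma 8.** Let $y$ be random, and suppose (5) holds with probability at least $3/4$. Suppose also that, conditionally on some information that determines $\widehat z$, the vector $z$ is Gaussian with covariance of trace at least $v>0$. Then $v\le200\,\theta\,\mathbb E\|y\|^2$.

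*Proof.* Let $\lambda_j$ be the eigenvalues of the conditional covariance. For $u>0$, the conditional expectation of $e^{-u\|\widehat z-z\|^2}$ is at most
$$\prod_j(1+2u\lambda_j)^{-1/2}\le(1+2uv)^{-1/2}.$$
Taking $u=100/v$ gives $\Pr[\|\widehat z-z\|^2\le v/100]\le e/\sqrt{201}<1/4$. On the other hand, (5) and Markov's inequality give $\Pr[\|\widehat z-z\|^2\le2\theta\,\mathbb E\|y\|^2]\ge1/4$. Hence $v/100<2\theta\,\mathbb E\|y\|^2$. $\square$
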